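# Jointly Learned Collaboration Graphs Break into Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

Zantedeschi, Bellet and Tommasi learn personalized models and a sparse collaboration graph by minimizing a single nonconvex objective. We ask which graph this objective prefers, and answer the question for quadratic losses in high dimension. Below an explicit threshold on the sparsity parameter, every global minimizer splits almost all users into disjoint cliques. The clique size depends neither on the number of users nor on the geometry of their tasks, so even users with identical tasks are separated. Above the threshold, the number of neighbors diverges. We also show that tuning cannot remove the statistical cost. When $K$ users share one task, an optimal graph with $s\ll K$ neighbors per user reduces the error of local learning by a factor of at most $O(1+s)$, whereas a ring fixed in advance can reduce it by a factor $K$.

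## 1 INTRODUCTION

In decentralized personalized learning, users with little data improve their models by exchanging information along the edges of a graph. The approach scales because information travels over several hops. A user with only two neighbors can eventually benefit from the data of everyone who shares its task.

A suitable graph is rarely known in advance. Zantedeschi et al. (2020) therefore learn it together with the models. Their objective combines degree-weighted local losses, a graph smoothness term and a regularizer on the weights. A parameter $\lambda$ controls sparsity, and distinct connected components are interpreted as unrelated groups of users. Their analysis covers the two convex subproblems obtained by fixing either the graph or the models.

In this work, we study the solution of the joint problem. *Does the optimal graph connect the users who share a task?* We find that in high dimension a sparse optimal graph does not. The objective rewards a graph for returning each user's own noise to that user, and small cliques do this best. Collaboration over several hops then disappears.

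Our contributions are the following. (1) We prove a sharp lower bound on the joint objective over all weighted graphs and identify the equality cases, which are unions of cliques. (2) We compute the optimal clique size and locate a phase transition in $\lambda$. (3) We show that this structure persists under noise for any compact family of tasks, once the dimension is much larger than $\log K$. (4) We prove a lower bound on the estimation error in terms of sparsity that holds for all hyperparameters simultaneously.

## 2 RELATED WORK

**Learning with a given graph.** Our quadratic setting is the model propagation problem of Vanhaesebrouck et al. (2017), who solve it in closed form for a fixed graph. Wang et al. (2018) prove generalization bounds for a fixed graph, which approach the pooled rate when the graph is connected and the tasks agree.

**Learning the graph.** The log-degree regularizer is due to Kalofolias (2016). Kalofolias and Perraudin (2019) relate its parameters to sparsity through a node-by-node relaxation. In both works the signals are fixed and the problem is convex. Cheng et al. (2023) propose a joint objective with a log-determinant regularizer and prove convergence of an optimization method. Wan and Vlaski (2026) bound the error of a different estimator of the task graph.

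Closest in spirit is the work of Chitra and Musco (2019), who alternate between opinions and edge weights in a related quadratic energy. They observe echo chambers experimentally and analyze polarization on stochastic block models. To our knowledge, the global minimizers of these joint objectives have not been characterized.

**Extremal properties of cliques.** Sah et al. (2020) show that cliques maximize ferromagnetic partition functions among unweighted graphs with given degrees. Degree bounds on the diagonal of $(I+L)^{-1}$, for an unweighted Laplacian $L$, are also known (see Zhang, 2011). In our problem the weights, degrees and numbers of neighbors are all free. We use two classical ideas: the series law for electrical networks (Doyle and Snell, 1984) and optimization over two coordinates at a time (Motzkin and Straus, 1965; Bollobás, 1976).

## 3 PROBLEM SETTING AND NOTATIONS

There are $K\ge2$ users. User $k$ holds a locally trained model $y_k\in\mathbb R^n$ and seeks a better model $\alpha_k$. A graph is a vector of weights $w_{k,l}=w_{l,k}\ge0$, one per unordered pair. We set $w_{k,k}=0$ and call $d_k=\sum_l w_{k,l}$ the degree of $k$. Users $k$ and $l$ are neighbors if $w_{k,l}>0$.

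**Objective function.** With quadratic losses and equal confidences, the objective of Zantedeschi et al. (2020) is

$$
J(\alpha,w)=\sum_k d_k\|\alpha_k-y_k\|^2+\mu\sum_{k<l}w_{k,l}\|\alpha_k-\alpha_l\|^2+\lambda\|w\|^2-\sum_k\log(d_k+\delta). \tag{1}
$$

Here $\mu,\lambda>0$, and the small smoothing constant satisfies $0\le\delta\le1/2$. Their multiplier on the last two terms is removed by rescaling $w,\lambda,\delta$. The model of an isolated user does not affect $J$, and we set it to $y_k$. A minimizer exists because the models can be restricted to the convex hull of the $y_k$ and $J$ is coercive in $w$. Throughout,

$$
a=1+\frac1\mu,\qquad b_s=\frac1{1+\mu+\mu/s}.
$$

**Statistical model.** Our statistical results assume

$$
y_k=\theta_k+\xi_k,\qquad \xi_k\sim\mathcal N(0,I_n/n)\text{ independently}, \tag{2}
$$

where $\theta_k$ is the task of user $k$. The noise level is another normalization, chosen so that local learning has expected squared error 1. When $n\gg\log K$ and the tasks are bounded,

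$$
\|y_k-y_l\|^2\approx2+\|\theta_k-\theta_l\|^2 .
$$

Users who share a task thus lie near the vertices of a regular simplex (Hall et al., 2005).

**Outline.** Section 4 describes the optimal graphs and Section 5 bounds their estimation error. All proofs are in the supplementary material.

## 4 STRUCTURE OF THE OPTIMAL COLLABORATION GRAPH

### 4.1 Exact Solution and Phase Transition

For a fixed graph, the optimal models are averages $\alpha_k=\sum_lG_{k,l}y_l$, where $G$ is a stochastic matrix depending on $w$. If all squared distances equal 2, the first two terms of (1) add up to

$$
\sum_kd_k(1-G_{k,k}).
$$

The objective therefore rewards the self-influence $G_{k,k}$, the same quantity that covariance penalties charge for overfitting (Efron, 2004).

In particular, a uniformly weighted clique in which each user has $s$ neighbors and degree $d$ costs, per user,

$$
f(s,d)=\frac d{a+1/s}+\frac{\lambda d^2}{2s}-\log(d+\delta).
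$$

Let $D_s>0$ be the unique minimizer of $f(s,\cdot)$. Let $f^*$ be the infimum of $f(s,D_s)$ over integers $s\ge1$, and let $\mathcal S$ be the set of integers attaining it. No graph, however irregular, does better than these cliques.

**Theorem 1.** *Suppose that $\|y_k-y_l\|^2\ge2$ for all $k\ne l$. Then $\min_\alpha J(\alpha,w)\ge Kf^*$ for every $w$. Equality holds if and only if each connected component is a clique on $s+1$ users for some $s\in\mathcal S$, with all weights equal to $D_s/s$ and all squared distances equal to 2.*

For example, suppose that the users form clusters with internal squared distance 2, and that every cluster size is a multiple of $s+1$ for some $s\in\mathcal S$. Then Theorem 1 lists all global minimizers. Each cluster is cut into small cliques, however large the cluster is.

The clique size is explicit. For $r\in[0,1]$, define

$$
\Lambda(r)=2\left[\frac{(a+r)^4}{a+3r}-\delta(a+r)^2\right]^{-1},\qquad
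\lambda_c=\Lambda(0)=\frac2{a^2(a-\delta)}.
$$

**Proposition 1.** *The function $\Lambda$ is positive and strictly decreasing. Moreover:*

1. *If $\lambda\le\Lambda(1)$, then $\mathcal S=\{1\}$.*
2. *If $\lambda=\Lambda(r)$ with $0<r<1$, then $\emptyset\ne\mathcal S\subseteq\{\lfloor1/r\rfloor,\lceil1/r\rceil\}$.*
3. *If $\lambda\ge\lambda_c$, then $\mathcal S=\emptyset$ and the infimum is approached as $s\to\infty$.*

For $\delta=0$ we have $\Lambda(1)>\lambda_c/4$. The whole passage from a matching to unbounded neighborhoods thus takes place within a factor 4 in $\lambda$. The table gives the values for $\delta=0$ and $\mu\to\infty$.

| Neighbors $s$ | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\Lambda(1/s)/\lambda_c$ | 0.25 | 0.49 | 0.77 | 0.89 | 0.99 |

The fragmentation is caused by joint optimization. A single graph update from the local models can find the true clusters, even when they are not locally optimal for (1).

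**Proposition 2.** *Fix $\mu,\lambda,\delta$ and $\Gamma>0$. Suppose that the users form clusters of size $N$, with squared distance 2 inside clusters and at least $2+\Gamma$ between them. Call a graph* true *if it consists of one uniformly weighted clique per cluster. For all large enough $N$:*

1. *If $\mu\delta<1$, the minimizer of $J(y,\cdot)$ is true.*
2. *If $\lambda<\lambda_c/(1+\mu)$, no local minimizer of $J$ has a true graph.*

**Remark 1 (Boosting loss).** Theorem 1 extends to the Adaboost loss with a ridge penalty,
$$\mathcal L_k(\alpha_k)=\log\sum_{i=1}^m e^{-[A_k\alpha_k]_i}+\|\alpha_k\|^2.$$
Take $m\ge3$ and $\delta=0$, and suppose that the rows of all margin matrices $A_k$ are mutually orthogonal with squared norm $4m$. Let $y_k$ be half the average row of $A_k$, so that the $y_k$ are orthonormal. Jensen's inequality gives $\mathcal L_k(\alpha_k)\ge\|\alpha_k-y_k\|^2+\log m-1$. Equality holds on the span of the $y_l$, which contains the optimal models of the quadratic problem. The proof then applies with $(\log m-1)d$ added to $f(s,d)$.

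### 4.2 Noisy Data and General Tasks

We now allow inexact distances and drop all divisibility requirements. We call the local models **$(\varepsilon,B)$-regular** if:

- $2(1-\varepsilon)\le\|y_k-y_l\|^2\le B$ for all $k\ne l$;
- the users can be split into at most $\varepsilon K$ groups, inside which $\|y_k-y_l\|^2\le2(1+\varepsilon)$.

We write $\bar y_T$ for the mean of the local models in a set $T$.

**Theorem 2.** *Fix $\mu,\lambda,\delta,B$ and $\eta>0$. There is a constant $C$, independent of $K,n,\varepsilon$, with the following property. For any $(\varepsilon,B)$-regular local models and any global minimizer $(\alpha,w)$, one can delete at most $C\varepsilon K$ users so that:*

1. *If $\lambda<\lambda_c$, the remaining users induce a disjoint union of cliques. Each clique $T$ has $s+1$ users for some $s\in\mathcal S$, and for all $k,l\in T$,*
$$
\|y_k-y_l\|^2\le2+\eta,\qquad \|\alpha_l-b_sy_l-(1-b_s)\bar y_T\|\le\eta.
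$$
2. *If $\lambda\ge\lambda_c$, each remaining user has at least $1/\eta$ neighbors in $w$.*

*The same holds for any fixed point of alternating minimization whose objective is within $\varepsilon K$ of the minimum.*

The weights between distinct remaining cliques are exactly zero. For the statistical model we obtain the following consequence.

**Corollary 1.** *In model (2), let the tasks lie in a fixed compact set, embedded isometrically in $\mathbb R^n$. Fix the hyperparameters with $\lambda<\lambda_c$, and let $K\to\infty$ with $n/\log K\to\infty$. With probability tending to one, every global minimizer becomes a disjoint union of cliques after deleting $o(K)$ users. Each clique has $s+1$ users for some $s\in\mathcal S$, and its members satisfy*

$$
\|\alpha_k-\theta_k\|^2=\rho_s+o(1),\qquad \rho_s=b_s^2+\frac{1-b_s^2}{s+1}>\frac1{s+1}.
$$

One common task, four separated clusters and a circle of tasks thus all lead to the same set of clique sizes. Members of a clique have similar tasks, but belonging to different cliques does not indicate that two tasks differ.

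## 5 STATISTICAL COST OF SPARSITY

Corollary 1 keeps the hyperparameters fixed. We now let them depend on $K$, $n$ and the data. We take the case most favorable to collaboration, in which all users share a task $\theta$. Let $\bar s$ be the average number of neighbors, and let $R=\frac1K\sum_k\|\alpha_k-\theta\|^2$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds in model (2) with a common task and $n\ge C\log K$. With probability at least $1-C/K$, simultaneously for all $\mu,\lambda>0$ and $\delta\in[0,1/2]$, every global minimizer with $1+\bar s\le cK$ satisfies*

$$
R\ \ge\ c\left(\frac1{1+\bar s}+\frac1n\log\frac K{1+\bar s}\right).
$$

For comparison, fix $w$ to be a uniformly weighted ring and let $\mu\to\infty$. Every model tends to the global mean, so $\mathbb E R\to1/K$ with two neighbors per user. A jointly optimal graph needs $\Omega(K^2)$ edges to reach an error of this order.

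By Corollary 1 with $\lambda=\Lambda(1/s)$ and large $\mu$, cliques with $s$ neighbors per user have an error of the order of the first term. The second term comes from grouping users whose noise happens to agree, and it grows with the number of users. We have not optimized the constants.

## 6 FUTURE WORK

Our results do not cover the $\ell_1$-constrained boosting loss or unequal confidences. Apart from Proposition 2, they also leave open the local minima that are far from optimal, where alternating minimization may stop. Classifying these would show when stopping there protects against fragmentation. It would also be useful to find a decentralized penalty that cancels the reward for self-influence while preserving sparsity.

---

# SUPPLEMENTARY MATERIAL

Section A proves Theorem 1 with explicit remainder terms, and Section B proves the two propositions. Section C uses the remainders to treat noisy data. Section D proves the error bound.

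## A PROOF OF THEOREM 1

### A.1 Eliminating the Models

Let $P_{k,l}=w_{k,l}/d_k$, with row $P_k$ equal to the basis vector $\mathbf e_k$ if $k$ is isolated. Put $\nu=1/a$ and

$$
G=(I+\mu(I-P))^{-1}=(1-\nu)\sum_{t\ge0}\nu^tP^t.
$$

The series shows that $G$ is stochastic, $G_{k,k}\ge1-\nu$, and $d_kG_{k,l}=d_lG_{l,k}$. Let $\Psi(w)$ be the minimum over $\alpha$ of the first two terms of (1).

**Lemma 1.** *The optimal models are $\alpha=Gy$, and*

$$
\Psi(w)=\sum_kd_k\langle y_k,y_k-\alpha_k\rangle=\sum_{k<l}d_kG_{k,l}\|y_k-y_l\|^2.
$$

*Proof.* The optimality conditions are $d_k(\alpha_k-y_k)+\mu\sum_lw_{k,l}(\alpha_k-\alpha_l)=0$, which give $\alpha=Gy$. Taking inner products with $\alpha_k$ and summing gives the first expression. It equals $\sum_{k,l}d_kG_{k,l}\langle y_k,y_k-y_l\rangle$, and symmetry gives the second. ∎

On a component that is a uniformly weighted clique with $s+1$ users, diagonalizing $P$ gives

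$$
G=b_sI+\frac{1-b_s}{s+1}\mathbf1\mathbf1^\top,\qquad \frac{1-b_s}{s+1}=\frac{\mu b_s}s,\qquad \mu b_s=\frac1{a+1/s}. \tag{3}
$$

Let $\Psi_0(w)$ be the value of $\Psi$ for $y_k=\mathbf e_k\in\mathbb R^K$. By Lemma 1,
$$\Psi_0=2\sum_{k<l}d_kG_{k,l}=\sum_kd_k(1-G_{k,k}).$$

### A.2 A Bound for Each User

Let $\phi(t)=t/(a+t)$ and

$$
Q_l=d_l\sum_{k\ne l}\big(G_{l,k}-\phi(P_{l,k})\big)^2+\frac\mu2\sum_{j\ne l}w_{l,j}\sum_{k\ne j,l}(G_{l,k}-G_{j,k})^2.
$$

**Lemma 2.** *For every graph, $\Psi_0\ge\sum_l\big[d_l\sum_k\phi(P_{l,k})+Q_l\big]$.*

*Proof.* For $y_k=\mathbf e_k$, the optimal models are the rows of $G$. Expand the first two terms of (1) coordinate by coordinate, and write $d_k=\sum_lw_{k,l}$ in the terms $d_k(1-G_{k,k})^2$. This gives

$$
\begin{aligned}
\Psi_0={}&\sum_l\sum_{k\ne l}\Big[w_{k,l}(1-G_{k,k})^2+\mu w_{k,l}(G_{k,k}-G_{l,k})^2+d_lG_{l,k}^2\Big]\\
&+\mu\sum_{j<l}w_{j,l}\sum_{k\ne j,l}(G_{l,k}-G_{j,k})^2.
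\end{aligned}
$$

The last line is the sum of the second terms of the $Q_l$. In the bracket, put $p=P_{l,k}$ and $z=G_{l,k}$. Since $\min_x\{(1-x)^2+\mu(x-z)^2\}=(1-z)^2/a$, the bracket is at least

$$
d_l\Big[\frac pa(1-z)^2+z^2\Big]=d_l\Big[\phi(p)+\Big(1+\frac pa\Big)(z-\phi(p))^2\Big].
$$

Summing and using $1+p/a\ge1$ proves the claim. ∎

For $d\ge0$ and a probability vector $p$ of any finite length, define

$$
\Delta(d,p)=d\sum_k\phi(p_k)+\frac{\lambda d^2}2\|p\|^2-\log(d+\delta)-f^*.
$$

**Lemma 3.** *We have $\Delta(d,p)\ge0$. Equality holds exactly when $p$ is uniform on $s$ entries and $d=D_s$, for some $s\in\mathcal S$.*

*Proof.* For $d=0$ we have $\Delta=f(1,0)-f^*>0$, because $D_1>0$.

Fix $d>0$ and vary two entries $x,x'$ while keeping their sum $t>0$ fixed. In terms of $q=xx'\in[0,t^2/4]$,

$$
\phi(x)+\phi(x')=2-\frac{a(2a+t)}{a^2+at+q},\qquad x^2+x'^2=t^2-2q.
$$

Thus $\Delta$ is strictly concave in $q$. At a minimum, one of the two entries vanishes or the two are equal. Every minimizer over the simplex is therefore uniform on its support. If the support has size $s$, then $\Delta=f(s,d)-f^*$. ∎

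### A.3 Conclusion

Suppose that all squared distances are at least $2(1-\varepsilon)$. Put $\Delta_l=\Delta(d_l,P_l)$ and

$$
X_l=\frac{d_l}2\sum_{k\ne l}G_{l,k}\big(\|y_k-y_l\|^2-2(1-\varepsilon)\big)\ge0.
$$

Lemma 1 gives $\Psi=(1-\varepsilon)\Psi_0+\sum_lX_l$. We also have $\Psi_0\le\sum_ld_l$ and $\|w\|^2=\frac12\sum_ld_l^2\|P_l\|^2$. Lemma 2 therefore yields

$$
\min_\alpha J(\alpha,w)\ge Kf^*+\sum_l(\Delta_l+Q_l+X_l)-\varepsilon\sum_ld_l. \tag{4}
$$

Taking $\varepsilon=0$ proves the inequality of Theorem 1.

If equality holds, all remainders vanish. By Lemma 3, each row of $P$ is uniform on $s$ entries for some $s\in\mathcal S$, with degree $D_s$. For neighbors $j,l$ and any $k\ne j,l$, the equalities $Q_j=Q_l=0$ give

$$
\phi(P_{l,k})=G_{l,k}=G_{j,k}=\phi(P_{j,k}). \tag{5}
$$

Adjacent users thus have the same closed neighborhood, so every component is a clique. Finally, $X_l=0$ forces squared distance 2 inside each clique. The converse follows from Lemma 1 and (3). ∎

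## B PROOFS OF PROPOSITIONS 1 AND 2

**Proposition 1.** The function $2/\Lambda$ is positive at 0, and its derivative is

$$
(a+r)\left[\frac{(a+r)^2(a+9r)}{(a+3r)^2}-2\delta\right]\ge(a+r)(a-2\delta)>0.
$$

Hence $\Lambda$ is positive and strictly decreasing. For $r\in[0,1]$, let

$$
E(r)=\min_{d\ge0}\Big\{\frac d{a+r}+\frac{\lambda rd^2}2-\log(d+\delta)\Big\},
$$

so that $E(1/s)=f(s,D_s)$. The expression in braces is strictly convex and decreasing near $d=0$. Its minimizer $D(r)$ is therefore positive and smooth in $r$, with $D(0)=a-\delta$. Differentiation gives

$$
E'(r)=\frac{\lambda D(r)}2\big(D(r)-\hat d\big),\qquad \hat d=\frac2{\lambda(a+r)^2}.
$$

The sign of $D(r)-\hat d$ is opposite to that of the $d$-derivative at $\hat d$, which is

$$
\frac{a+3r}{(a+r)^2}-\frac1{\hat d+\delta}.
$$

Rearranging shows that $E'(r)$ has the sign of $\lambda-\Lambda(r)$. The three cases follow. This also shows that $f^*<E(0)$ if $\lambda<\lambda_c$, and $f^*=E(0)$ otherwise. ∎

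**Proposition 2.** For part 1, the condition $\mu\delta<1$ gives a solution $d\in(0,1/\mu)$ of
$$\mu+\frac{\lambda d}{N-1}=\frac1{d+\delta}.$$
At the true graph with this degree, the partial derivatives of $J(y,\cdot)$ vanish inside clusters. Between clusters they are at least $\mu\Gamma-2\lambda d/(N-1)$, which is positive for large $N$. Strict convexity completes the argument.

For part 2, suppose that a local minimizer has a true graph $w$. Its models are $Gy$, and $G$ is continuous near $w$, so $w$ locally minimizes $\min_\alpha J$. In particular, all degrees equal $d=D_{N-1}$.

Let $M$ be the symmetric matrix with alternating entries $\pm1$ on a 4-cycle inside one cluster, and zeros elsewhere. Then $M\mathbf1=0$ and $\operatorname{tr}M=\operatorname{tr}(PM)=0$. Replace $P$ by $P+tM$, keeping the degrees. The cluster contributes $d(N-\operatorname{tr}G)$ to $\Psi$, where $G$ is restricted to the cluster, and $G^{-1}=b_{N-1}^{-1}I-\mu tM$ on $\mathbf1^\perp$. The objective therefore changes by

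$$
t^2d\|M\|_F^2\Big(\frac{\lambda d}2-\mu^2b_{N-1}^3\Big)+O(t^3).
$$

As $N\to\infty$, the expression in parentheses tends to $\frac{a-\delta}2\big(\lambda-\frac{\lambda_c}{1+\mu}\big)<0$. This contradicts local minimality. ∎

## C PROOF OF THEOREM 2

In this section, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\mu,\lambda,\delta,B$. Since $\sum_k\phi(p_k)\ge1/(a+1)$,

$$
d=O\big(1+\Delta(d,p)\big). \tag{6}
$$

### C.1 Stability for One User

**Lemma 4.** *For every $\zeta>0$ there is $\tau>0$, independent of the length of $p$, such that $\Delta(d,p)\le\tau$ implies the following.*

- *If $\lambda<\lambda_c$, then $|d-D_s|\le\zeta$ and $\|p-u\|_1\le\zeta$, for some $s\in\mathcal S$ and some $u$ uniform on $s$ entries.*
- *If $\lambda\ge\lambda_c$, then $\max_kp_k\le\zeta$.*

*Proof.* Take any sequence of pairs along which $\Delta\to0$. Sort each probability vector in decreasing order and pad it with zeros, so that its $k$-th entry is at most $1/k$. By (6), a subsequence converges coordinatewise to some $(d,p)$ with $\sum_kp_k\le1$. It suffices to identify this limit.

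For probability vectors,

$$
\Delta(d,p)=\frac da-\log(d+\delta)-f^*+\sum_kF(p_k),\qquad F(t)=dt^2\Big(\frac{\lambda d}2-\frac1{a(a+t)}\Big).
$$

Use this formula to extend $\Delta$ to nonnegative sequences of sum at most 1. The extension is nonnegative, as one sees by truncating the sequence, spreading the missing mass over many small entries and applying Lemma 3. By dominated convergence, our limit has $\Delta(d,p)=0$. Hence $d>0$ and $p$ minimizes $\sum_kF(p_k)$.

If $p=0$, then $f^*\ge E(0)$, so $\lambda\ge\lambda_c$.

If $p\ne0$, then $F(p_1)\le0$, since otherwise deleting $p_1$ would lower the sum. As $F(t)/t^2$ is strictly increasing, $F<0$ on $(0,p_1)$. Thus $\sum_kp_k=1$, since otherwise adding a small entry would lower the sum. The argument of Lemma 3 shows that all positive entries are equal. It follows that $p$ is uniform on $s\in\mathcal S$ entries and $d=D_s$. In particular $\lambda<\lambda_c$. The convergence holds in $\ell_1$ because the limit has mass 1. ∎

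### C.2 Recovering the Cliques

Fix a small $\zeta>0$ and take $\tau\le\zeta^2$ as in Lemma 4. We may assume $\varepsilon\le\zeta$, since otherwise a constant $C\ge1/\zeta$ allows us to delete everyone. Regularity implies $\varepsilon K\ge1$.

**Step 1: the remainders are small.** We build a comparison graph after setting aside two users.

- If $\lambda<\lambda_c$, fix $s\in\mathcal S$ and fill each group with cliques of size $s+1$ and degree $D_s$.
- If $\lambda\ge\lambda_c$, turn each group that still has $N\ge2$ users into a clique of degree $a-\delta$. Here $Nf(N-1,a-\delta)\le Nf^*+O(1)$.

All these cliques have uniform weights. Between 2 and $O(\varepsilon K)$ users are unused, including the two set aside. They form one more uniform clique of degree 1, at cost $O(1)$ per user.

By Lemma 1, this graph has objective at most $Kf^*+O(\varepsilon K)$. The pair $(\alpha,w)$ in the theorem therefore satisfies the same bound. For small $\zeta$, (4) and (6) give

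$$
\sum_l(\Delta_l+Q_l+X_l)=O(\varepsilon K).
$$

Call $l$ *good* if $\Delta_l+Q_l+X_l\le\tau$, and *bad* otherwise. There are $O(\varepsilon K/\tau)$ bad users, and by (6) their total degree is $O(\varepsilon K/\tau)$. If $\lambda\ge\lambda_c$, deleting them and taking $\zeta\le\eta$ proves part 2. From now on, let $\lambda<\lambda_c$.

**Step 2: neighborhoods agree.** For a good user $l$, let $T_l$ consist of $l$ and the $s$ users given by Lemma 4. The weights from $l$ to these users are $\Omega(1)$, and its other weights are $O(\zeta)$.

Delete the bad users, and every good $l$ for which $T_l$ contains a bad user. Each user of the second kind contributes $\Omega(1)$ to the total degree of the bad users. Thus $O(\varepsilon K/\tau)$ users are deleted.

Let $l$ remain and let $j\in T_l\setminus\{l\}$. Then $j$ is good, and $l\in T_j$ because $w_{j,l}=\Omega(1)$. Since $Q_j,Q_l\le\zeta^2$, each equality in (5) holds up to $O(\zeta)$. For small $\zeta$, this forces $T_j=T_l$. So $j$ remains too, and the sets $T_l$ partition the remaining users into cliques.

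**Step 3: the models.** Fix one such clique $T$ of size $s+1$. Let $P'$ be obtained from $P$ by replacing the rows in $T$ with those of the uniform clique on $T$, and define $G'$ from $P'$. For $l\in T$, row $l$ of $G'$ is the vector $g_l$ supported on $T$ and given by (3). Note that $\|g_l\|^2=\rho_s$.

The identity $G'-G=\mu G'(P'-P)G$ gives $\|G_l-g_l\|_1\le\mu\zeta$. Since all distances are bounded,

$$
\|\alpha_l-b_sy_l-(1-b_s)\bar y_T\|=O(\zeta).
$$

Moreover, $G_{l,k}=\Omega(1)$ for $k\in T$. Hence $X_l\le\zeta^2$ gives $\|y_k-y_l\|^2=2+O(\zeta)$ for distinct $k,l\in T$. For small $\zeta$, these are the two estimates in the theorem.

**Step 4: no edge joins two cliques.** Whenever $\sum_kc_k=0$,

$$
\Big\|\sum_kc_ky_k\Big\|^2=-\sum_{j<k}c_jc_k\|y_j-y_k\|^2.
$$

Applying this to $c=g_l-\mathbf e_l$ and using (3), we get

$$
\|\alpha_l-y_l\|^2=\frac{s(1-b_s)^2}{s+1}+O(\zeta)=\mu b_s(1-b_s)+O(\zeta).
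$$

The definition of $D_s$ gives $1/(D_s+\delta)=\mu b_s+\lambda D_s/s$. Therefore

$$
v_l:=\frac1{d_l+\delta}-\|\alpha_l-y_l\|^2=\mu b_s^2+\frac{\lambda D_s}s+O(\zeta).
$$

Since $s\in\mathcal S$, we have $f(s,D_s)\le f(s+1,D_s)$, which rearranges to $\lambda D_s\le2\mu^2b_sb_{s+1}$. Also,

$$
2b_{s+1}<\frac2{1+\mu}\le1+\frac1{1+2\mu}\le1+b_s.
$$

Together with (3), these inequalities give
$$\frac{\lambda D_s}s<\frac{\mu^2b_s(1+b_s)}s=\mu(\rho_s-b_s^2).$$
As $\mathcal S$ is finite, we obtain for small $\zeta$

$$
v_l\le\mu\rho_s-\Omega(1). \tag{7}
$$

Now let $k$ belong to another remaining clique, of size $s'+1$. Apply the distance identity to $c=g_l-g_k$. Squared distances between the two cliques have positive coefficients and are at least $2-2\zeta$. Hence

$$
\|\alpha_l-\alpha_k\|^2\ge\rho_s+\rho_{s'}-O(\zeta).
$$

By (7), for small $\zeta$,

$$
\frac{\partial J}{\partial w_{k,l}}=\mu\|\alpha_k-\alpha_l\|^2+2\lambda w_{k,l}-v_k-v_l>0.
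$$

Since $w$ minimizes $J(\alpha,\cdot)$, this forces $w_{k,l}=0$. ∎

### C.3 Proof of Corollary 1

Gaussian and chi-square tail bounds, with a union bound, show that with probability tending to one,

$$
\max_{k,l}|\langle\xi_k,\xi_l\rangle-\mathbf1_{k=l}|=o(1),\qquad \max_{j,k,l}|\langle\xi_j,\theta_k-\theta_l\rangle|=o(1).
$$

Thus $\|y_k-y_l\|^2=2+\|\theta_k-\theta_l\|^2+o(1)$ uniformly over $k\ne l$. By compactness, the local models are $(\varepsilon,B)$-regular for a fixed $B$ and some $\varepsilon\to0$.

Apply Theorem 2 with $\eta\to0$ slowly enough that $C\varepsilon\to0$. The tasks in each remaining clique differ by $o(1)$. Hence $\alpha_l-\theta_l$ is within $o(1)$ of $\sum_kg_{l,k}\xi_k$, whose squared norm is $\rho_s+o(1)$. ∎

## D PROOF OF THEOREM 3

We translate so that $\theta=0$. All constants in this section are absolute. Let

$$
\gamma(r)=r+\frac{\log(2+Kr)}n.
$$

This function is positive, increasing and concave. In particular, $\gamma(r/L)\ge\gamma(r)/L$ for $L\ge1$.

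### D.1 Properties of the Data

With probability $1-O(1/K)$, the following hold:

- **(E1)** $|\langle y_k,y_l\rangle-\mathbf1_{k=l}|\le1/500$ for all $k,l$.
- **(E2)** $\sum_k(\|y_k\|^2-1)^2\le3K/n$.
- **(E3)** For all $1\le t\le K$ and all $t$-sparse $v$, $\ \|\sum_lv_ly_l\|^2\le O\big(1+\frac tn\log\frac{eK}t\big)\|v\|^2$.

Event (E1) follows from chi-square tails and $n\ge C\log K$. Event (E2) follows from Chebyshev's inequality, since the summands are independent with mean $2/n$ and variance $O(n^{-2})$.

For (E3), the operator norm of an $n\times t$ standard Gaussian matrix exceeds $\sqrt n+\sqrt t+u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001). Take $u^2=6t\log(eK/t)$ and a union bound over $t$ and all supports.

The rest of the proof is deterministic on these events.

**Lemma 5.** *If $\|v\|_1\le10$, then $\|\sum_lv_ly_l\|^2=O(\gamma(\|v\|^2))$.*

*Proof.* Put $r=\|v\|^2\le100$. If $r<1/K$, use (E3) with $t=K$.

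Otherwise let $t=\lceil1/r\rceil$. As in Candès et al. (2006), split $v$ into blocks of $t$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt t\le11\sqrt r$. Apply (E3) to each block, and use $tr\le101$ and $K/t\le Kr$. ∎

**Lemma 6.** *Let $2\le t\le K/32$ be an integer and $j=\lfloor\log_2(K/(16t))\rfloor$. There is a partition into groups $T$ of at least $t$ users such that*

$$
V:=\frac1K\sum_T|T|\,\|\bar y_T\|^2\ge\frac1{8t}+\frac j{13n}.
$$

*Proof.* We construct two partitions and keep the better one.

First, split the users uniformly at random into $\lfloor K/t\rfloor$ groups with prescribed sizes in $[t,2t]$. A group of size $N$ satisfies

$$
\mathbb E\Big\|\sum_{k\in T}y_k\Big\|^2\ge\frac NK\Big(1-\frac{N-1}{K-1}\Big)\sum_k\|y_k\|^2\ge\frac N2.
$$

Some such partition therefore has $V\ge1/(4t)$.

Second, use random hyperplanes as in Charikar (2002). Since $j\le n$, we can draw uniformly random orthonormal vectors $u_1,\dots,u_j$. Group the users into cells according to the signs of $\langle u_i,y_k\rangle$. The largest cell has at least $16t$ users. Let $U$ contain $t$ users from that cell and all users in cells of size less than $t$. Then $t\le|U|\le K/8$. The groups are $U$ and the nonempty remainders of the cells.

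Put $\chi_k=j^{-1/2}\sum_i|\langle u_i,y_k\rangle|$. For a group $T\ne U$ with signs $\sigma_i$, projection on the unit vector $j^{-1/2}\sum_i\sigma_iu_i$ gives $|T|\,\|\bar y_T\|\ge\sum_{k\in T}\chi_k$. By Jensen and Cauchy–Schwarz,

$$
\sqrt V\ge\frac1K\sum_{k\notin U}\chi_k\ge\frac1K\sum_k\chi_k-\Big(\frac1{8K}\sum_k\chi_k^2\Big)^{1/2}.
$$

We have $\mathbb E\chi_k\ge\|y_k\|\sqrt{2j/(\pi n)}$ and $\mathbb E\chi_k^2\le\|y_k\|^2j/n$. By (E1), $\mathbb E\sqrt V\ge0.4\sqrt{j/n}$, so some such partition has $V\ge0.16j/n$.

The larger of the two bounds is at least their average. ∎

### D.2 Comparison Argument

Let $(\alpha,w)$ be a global minimizer with $1+\bar s\le cK$, for a sufficiently small $c$. The claimed lower bound is at most $2c$. We may therefore assume that $R$ is below a small absolute constant.

By (E1), $\langle\alpha_k,y_k\rangle\ge G_{k,k}-1/500\ge1-\nu-1/500$. Smallness of $R$ thus implies that $w\ne0$ and $1-\nu\le1/200$.

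**Step 1: sparsity bounds $\lambda$.** Let $\bar d>0$ be the average degree. Cauchy–Schwarz and Jensen give a lower bound on $J(\alpha,w)$. Zero models on the uniform complete graph of degree $d'$ give an upper bound:

$$
\frac{\lambda\bar d^2}{2\bar s}-\log(\bar d+\delta)\le\frac{J(\alpha,w)}K\le1.01d'+\frac{\lambda d'^2}K-\log(d'+\delta).
$$

We may assume $\bar s<K/32$. If $\bar d\le1/20$, then $d'=4\bar d$ gives a contradiction, because
$$\log\frac{4\bar d+\delta}{\bar d+\delta}\ge\frac{3\bar d}{0.7}>4.04\bar d.$$
So $\bar d>1/20$, and the choice $d'=\bar d$ gives

$$
\lambda\le50\bar s. \tag{8}
$$

**Step 2: recentering.** For any graph, put

$$
h(x)=x-1-\log x\ge0,\qquad x_k=\nu\|y_k\|^2(d_k+\delta),\qquad z_k=\sum_lw_{k,l}y_l.
$$

The optimal models satisfy $\alpha=(1-\nu)y+\nu P\alpha$. By Lemma 1,

$$
\Psi-\nu\sum_kd_k\|y_k\|^2=-\nu\sum_k\langle z_k,\alpha_k\rangle. \tag{9}
$$

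Up to a constant independent of $w$, the function $\min_\alpha J(\alpha,w)$ therefore equals

$$
\tilde J(w)=\sum_kh(x_k)-\nu\sum_k\langle z_k,\alpha_k\rangle+\lambda\|w\|^2.
$$

**Step 3: an upper bound on $\tilde J$.** Turn each group of Lemma 6 into a uniform clique of degree $d=a-\delta$. Then $\nu d\in[1/2,1]$ and $x_k=\|y_k\|^2$. Since $h(x)\le(x-1)^2$ near 1, (E1) and (E2) give $\sum_kh(x_k)\le3K/n$.

By Lemma 1 and (3), a group $T$ of size $N$ contributes $d(1-b_{N-1})\sum_{k\in T}\|y_k-\bar y_T\|^2$ to $\Psi$, where

$$
1-b_{N-1}=\frac\nu{1-(1-\nu)/N}\le\nu\Big(1+\frac1{100N}\Big).
$$

Its contribution to (9) is thus at most $-\frac12N\|\bar y_T\|^2+\frac1{50}$. Its contribution to $\lambda\|w\|^2$ is at most $2\lambda$. There are at most $K/t$ groups, so our minimizer $w$ satisfies

$$
\frac{\tilde J(w)}K\le\frac3n-\frac V2+\frac1{50t}+\frac{2\lambda}t\le-c_1\gamma(1/t)+\frac{2\lambda}t. \tag{10}
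$$

By Lemma 6, the last inequality holds for all integers $2\le t\le K/C_1$, with $c_1$ small enough and $C_1$ large enough.

**Step 4: a lower bound on $\tilde J$.** For the minimizer, let

$$
H=\{k:d_k>10\},\qquad Z=\{k:d_k\notin[0.1,10]\}.
$$

We first control the users in $H$. Column $k$ of $G$ satisfies $G_{l,k}=\nu\sum_jP_{l,j}G_{j,k}$ for $l\ne k$. Since $\nu<1$, its largest entry is $G_{k,k}$. For neighbors $k,l$, it follows that

$$
d_kG_{k,l}=d_lG_{l,k}\le d_lG_{k,k}\le d_l(1-G_{k,l}),\qquad\text{so}\qquad G_{k,l}\le\frac{d_l}{d_k+d_l}.
$$

Thus $G_{k,l}+G_{l,k}\le1$ on edges inside $H$, and $G_{k,l}\le1/2$ on edges from $k\in H$ to $l\notin H$. By (E1),

$$
\sum_{k\in H}\langle z_k,\alpha_k\rangle\le\sum_{k\in H}\Big(\sum_lw_{k,l}G_{k,l}+\frac{d_k}{500}\Big)\le0.502\sum_{k\in H}d_k.
$$

For $k\in H$, we have $x_k\ge0.99d_k$ and hence $h(x_k)\ge0.6d_k$. If $d_k<0.1$, then $x_k<0.61$ and $h(x_k)\ge0.1$.

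For the users outside $H$, put

$$
q=\frac1K\sum_{k\notin H}\sum_lw_{k,l}^2\le100.
$$

Lemma 5 and concavity give $\sum_{k\notin H}\|z_k\|^2=O(K\gamma(q))$. Also, $\|w\|^2\ge Kq/2$. Combining these bounds with Cauchy–Schwarz, we obtain

$$
\frac{\tilde J(w)}K\ge\frac{|Z|}{10K}+\frac{\lambda q}2-C_2\sqrt{\gamma(q)R}. \tag{11}
$$

**Step 5: conclusion.** By (10) and (11), for all integers $2\le t\le K/C_1$,

$$
\frac{|Z|}{10K}+\frac{\lambda q}2+c_1\gamma(1/t)\le\frac{2\lambda}t+C_2\sqrt{\gamma(q)R}. \tag{12}
$$

First take $t=\lfloor K/C_1\rfloor$. By (8) and $\gamma(q)=O(1)$, the right side is at most $1/20$ when $c$ and $R$ are small. Hence $|Z|\le K/2$.

At most $K/4$ users have more than $4\bar s$ neighbors. So at least $K/4$ users have degree in $[0.1,10]$ and at most $4\bar s$ neighbors. Cauchy–Schwarz then gives $q\ge1/(1600\bar s)$.

Now take $t=1+\lceil4/q\rceil$. This is admissible for small $c$, because $t\le2+6400\bar s$. It satisfies $2\lambda/t\le\lambda q/2$ and $t\le204/q$. Therefore (12) gives

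$$
\frac{c_1}{204}\gamma(q)\le C_2\sqrt{\gamma(q)R}.
$$

It follows that $R=\Omega(\gamma(q))=\Omega\big(\gamma(1/(1+\bar s))\big)$, which proves the theorem. ∎
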